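# When Can a Prior Replace Inverse Weighting?

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that the mean of a binary outcome is to be estimated, outcomes are missing at random, and the propensity score lies in a given model bounded away from zero. If the prior for the outcome regression is independent of the propensity score, then Bayes' formula makes no use of inverse weights. We determine when such a prior can nevertheless do their work. The covariate distribution and the propensity score model are arbitrary. The prior must be chosen independently of the sample, keep the expected conditional variance of the outcome away from zero, and concentrate near a set of entropy $o(n)$.

Some such prior is root-$n$ consistent under local departures from its own draws if and only if the inverse propensity scores can be uniformly approximated by one linear space of dimension $o(n)$. For uniform consistency, metric entropy $o(n)$ of the propensity score model is sufficient and $O(n)$ is necessary. With estimated inverse weights, entropy $o(n)$ suffices for both properties. For single-index propensity scores with $q$ standard normal covariates and a fixed, nonconstant Lipschitz link, the exact conditions for the two properties of the posterior are $\log q=o(\log n)$ and $q=o(n)$.

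*Some key words:* Bayesian inference; Causal inference; Double robustness; Ignorability; Inverse weighting; Kolmogorov width; Missing data; Propensity score.

## 1. Introduction

Under ignorable missingness, the likelihood splits into a factor for the outcome regression and a factor for the propensity score. With independent priors, the second factor drops out of inference about the population mean (Rubin, 1976). Doubly robust estimators, by contrast, depend on a fitted propensity score (Robins et al., 1994). Tan (2006, 2010) reconciles weighting with likelihood by discarding part of the information about the covariate distribution and imposing a few constraints built from the fitted propensity score. The estimators of Tan (2010) are bounded, efficient and doubly robust.

This construction raises the question of whether the full likelihood had to be given up. An analyst who knows the propensity score model might choose a prior rich enough to anticipate the confounding produced by any of its members. The posterior would then be protected whenever that model is correct, without a propensity score ever being fitted.

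Existing results do not settle the question. Robins & Ritov (1997) show that uniform consistency requires use of the known propensity score when that score is otherwise unrestricted; see also Ritov et al. (2014). Their argument applies to every procedure that does not know the score, and gives no obstruction when the score can be estimated. Hahn et al. (2018) and Linero (2021) describe the bias of particular shrinkage priors, and Linero traces it to prior concentration of the selection bias near zero. On the positive side, Ray & van der Vaart (2020) establish efficiency of Gaussian process priors under smoothness conditions. Least-squares imputation is also protected when its regressors approximate the inverse propensity score (Robins et al., 2007; Han & Ding, 2026). Han & Ding suggest that flexible modern regression methods may share this protection.

We give a necessary and sufficient condition for local root-$n$ protection, for a binary outcome, any propensity score model bounded away from zero, and all priors satisfying two mild conditions. The inverse propensity scores must lie close to a single linear space of dimension $o(n)$. Thus the approximation condition familiar from least squares is also necessary for priors that select variables, grow trees or learn features. Consistency is governed by a different quantity, the metric entropy of the model. Between the two conditions lies a wide range of models in which estimated weights succeed and every such prior fails.

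Section 2 defines the problem and Section 3 gives the main results. Sections 4 and 5 treat single-index models, imputation and treatment effects. Proofs are in the Appendix.

## 2. Missing data problems

### 2·1. *Setup*

Let $X$ have distribution $G$ on a standard Borel space. Let the outcome $Y$ and the response indicator $R$ be binary and conditionally independent given $X$. Write
$$
m(x)=E(Y\mid X=x),\qquad \pi(x)=P(R=1\mid X=x),\qquad w=1/\pi .
$$
We observe $n$ independent copies of $(X,R,RY)$ and estimate $\mu(m)=\int m\,dG$. The norm and inner product of $L^2(G)$ are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and a sample average by $\tilde E$.

The distribution $G$ may change with $n$ and is treated as known. Section 4·3 considers imputation, which does not use $G$.

### 2·2. *Models and priors*

A propensity score model is any set $\mathcal P_n$ of measurable functions with $\delta\le\pi\le1$, where $\delta>0$ is fixed. Let $\mathcal W_n=\{1/\pi:\pi\in\mathcal P_n\}$. We use two measures of its size, either of which may be infinite.

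* The covering number $N_n(\epsilon)$ is the least number of closed balls of radius $\epsilon$, centred in $\mathcal W_n$, that cover $\mathcal W_n$.
* The linear dimension $d_n(\epsilon)$ is the least dimension of a linear subspace of $L^2(G)$ that is within distance $\epsilon$ of every element of $\mathcal W_n$. It is the inverse function of the Kolmogorov width.

A prior $\nu_n$ is the law of a jointly measurable random function with values in $[0,1]$. It may depend on $n$, $G$ and $\mathcal P_n$, but not on the true $\pi$ or on the sample. The posterior is
$$
\nu_n(dm\mid\text{data})\ \propto\ \prod_{i:R_i=1}m(X_i)^{Y_i}\{1-m(X_i)\}^{1-Y_i}\,\nu_n(dm). \tag{1}
$$
Throughout, $m'$ denotes a draw from (1), and probabilities include the randomness of this draw. We call the sequence $\nu_n$ *regular* if the following conditions hold.

(R1) For some $\sigma>0$, $\int m(x)\{1-m(x)\}\,\nu_n(dm)\ge\sigma$ for all $x$ and all large $n$.

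(R2) There are finite sets $\mathcal M_n$ of $[0,1]$-valued functions such that $\log|\mathcal M_n|=o(n)$ and $\int\min_{g\in\mathcal M_n}\|m-g\|^2\,\nu_n(dm)\to0$.

Condition (R1) says that the prior is nowhere nearly certain that the outcome is deterministic. Condition (R2) is a weak form of the entropy condition used to establish posterior convergence (Ghosal et al., 2000). By separability of $L^2(G)$, it holds automatically if neither $G$ nor the prior changes with $n$. Neither condition restricts components of vanishing prior probability.

### 2·3. *Criteria*

For a function $u$ with $|u|\le n^{1/2}$, let $P_{\pi,u}$ describe the following experiment. Draw $m_0$ from $\nu_n$, set
$$
m=m_0+n^{-1/2}u\,m_0(1-m_0), \tag{2}
$$
generate the sample from $(\pi,m)$, and draw $m'$ from (1). We evaluate a prior by two criteria.

(a) *Uniform consistency:* $\mu(m')-\mu(m)\to0$ in probability, uniformly over $\pi\in\mathcal P_n$ and all $[0,1]$-valued $m$.

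(b) *Local root-$n$ consistency:* there is a sequence $K_n\to\infty$ such that $\mu(m')-\mu(m)=O_p(n^{-1/2})$ under $P_{\pi,u}$, uniformly over $\pi\in\mathcal P_n$ and $\|u\|\le K_n$.

The criteria apply to a point estimator by putting it in place of $\mu(m')$.

Criterion (b) is deliberately weak. It concerns only regressions very close to those the prior expects, and $K_n$ may diverge arbitrarily slowly. It is implied by root-$n$ consistency uniformly over $\pi\in\mathcal P_n$ and all $m$, a property that weighting by the true propensity score always has.

## 3. Main results

### 3·1. *Root-$n$ inference and linear dimension*

The relevant condition is
$$
d_n(\epsilon)=o(n)\quad\text{for every }\epsilon>0. \tag{3}
$$
Under (3), there are orthonormal functions $e_1,\ldots,e_D$, with $1\le D=o(n)$, whose span is within distance $o(1)$ of all of $\mathcal W_n$. A given prior can then be enlarged as follows. Draw $m_b$ from it and, independently, standard normal variables $\zeta_1,\ldots,\zeta_D$. The enlarged prior is the law of
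$$
m_b+\tfrac12\sin(2\xi)\,m_b(1-m_b),\qquad \xi=(nD)^{-1/4}\sum_{j=1}^D\zeta_je_j. \tag{4}
$$

**Theorem 1.** *A regular, locally root-$n$ consistent prior exists if and only if (3) holds. More precisely, the following statements hold.*

(a) *Suppose that (3) holds. The enlargement (4) of any regular prior is regular and locally root-$n$ consistent. For the enlarged prior and some $K_n\to\infty$, the posterior law of*
$$
n^{1/2}\Big(\mu(m')-\mu(m)-\tilde E\big[Rw(X)\{Y-m(X)\}\big]\Big)
$$
*is within bounded Lipschitz distance $o_p(1)$ of $N\{0,\int w\,m(1-m)\,dG\}$ under $P_{\pi,u}$, uniformly over $\pi\in\mathcal P_n$ and $\|u\|\le K_n$.*

(b) *Suppose that (3) fails. Then no regular prior is locally root-$n$ consistent. Moreover, for every regular prior there are $\pi_n\in\mathcal P_n$ and regressions $m_n$ such that, along a subsequence,*
$$
n^{1/2}\{\mu(m_n)-\mu(m')\}\to\infty
$$
*in probability under sampling from $(\pi_n,m_n)$.*

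Along the sequence in (b), equal-tailed credible intervals of any fixed level have coverage tending to zero. Part (a) adapts the prior-shift argument of Castillo & Rousseau (2015). It concerns the local experiment (2), and does not assert a root-$n$ rate uniformly over all regressions. The main contribution is part (b), which requires no particular form of prior.

The reason for (b) is as follows. When (3) fails, a typical inverse propensity score has a component $\phi$ along which the prior, updated by a small fraction of the sample, leaves uncertainty $o(n^{-1/2})$. This is a general form of the prior dogmatism described by Linero (2021). We perturb the truth so that both $\langle\phi,m\rangle$ and $\mu(m)$ move. The posterior cannot follow the first of these, but it might still move $\mu$ by changing the regression in some other direction. Lemma 2 in the Appendix excludes this possibility: the discrepancy along $\phi$ already accounts for the whole likelihood ratio of the perturbation.

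### 3·2. *Consistency and metric entropy*

The corresponding entropy condition is
$$
\log N_n(\epsilon)=o(n)\quad\text{for every }\epsilon>0. \tag{5}
$$
Condition (3) implies (5), because a bounded subset of a $D$-dimensional space has entropy $O(D)$ at each fixed radius.

**Theorem 2.** (a) *If (5) holds, then a regular, uniformly consistent prior exists. Specifically, if $b_n\to0$ and $\log\{2N_n(b_n)\}\le nb_n^4$, there is a regular prior for which*
$$
|\mu(m')-\mu(m)|\le5b_n/\delta
$$
*with probability tending to one, uniformly over $\pi\in\mathcal P_n$ and all $m$.*

(b) *If a regular, uniformly consistent prior exists, then $\log N_n(\epsilon)=O(n)$ for every $\epsilon>0$.*

The prior in (a) builds the logit of $m$ from small multiples of candidate inverse propensity scores. The idea comes from multiaccuracy (Hébert-Johnson et al., 2018), which Kim et al. (2022) use as a substitute for propensity weighting. Theorem 2 does not decide general models whose entropy is exactly of order $n$. Theorem 3 decides this case for single-index models.

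## 4. Extensions and comparisons

### 4·1. *Estimated inverse weights*

Condition (3) is a limitation of the posterior, and not of the estimation problem. Suppose that (5) holds, take $b_n$ as in Theorem 2, and split the sample into three nearly equal parts. On the first, obtain $\hat\pi$ by least squares among the reciprocals of a minimal $b_n$-net of $\mathcal W_n$. On the second, compute the posterior mean $\bar m$ of $m$. On the third, compute
$$
\hat\mu=\tilde E\Big[\bar m(X)+\frac{R}{\hat\pi(X)}\{Y-\bar m(X)\}\Big].
$$

**Proposition 1.** *Under (5), for any sequence of priors, $\hat\mu$ is uniformly consistent and locally root-$n$ consistent.*

This is the augmented estimator of Robins et al. (1994) with a Bayesian regression fit. Breunig et al. (2025) and Yiu et al. (2025) develop related corrections of the whole posterior. If (5) holds and (3) fails, one weighting step therefore achieves what no change to another regular prior can.

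### 4·2. *Single-index and sparse propensity scores*

**Theorem 3.** *Let $G=N(0,I_q)$ with $q=q_n$. Let $\mathcal P_n$ consist of the functions $\Pi(\gamma^{\mathrm T}x)$ for unit vectors $\gamma$, where $\Pi:\mathbb R\to[\delta,1]$ is fixed, Lipschitz and nonconstant.*

(a) *A regular, locally root-$n$ consistent prior exists if and only if $\log q=o(\log n)$.*

(b) *A regular, uniformly consistent prior exists if and only if $q=o(n)$.*

(c) *Suppose that $q=o(n)$ and $q\ge n^\alpha$ for some $\alpha>0$. For every regular prior and every $\epsilon>0$, there are $\pi_n\in\mathcal P_n$ and $m_n$ under which*
$$
P\{\mu(m')\le\mu(m_n)-(q/n)^{1/2+\epsilon}\}\to1 .
$$

An example is the logistic link truncated away from zero. By (c), once the dimension is a positive power of $n$, the posterior misses the root-$n$ rate by a power of $n$. When $q\log n=o(n)$, Theorem 2 supplies a prior with error $O_p\{(q\log n/n)^{1/4}\}$. We have not determined the best exponent between these bounds.

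For a second example, let $X$ be uniform on $\{-1,1\}^q$ and let $\operatorname{logit}\pi(x)=x_j$ for an unknown $j$. Then $w=1+\cosh1-x_j\sinh1$. The coordinates are orthonormal, so for $\epsilon\le(\sinh1)/2$,
$$
3q/4-1\le d_n(\epsilon)\le q,\qquad N_n(\epsilon)\le q .
$$
Estimated weights can thus handle nearly exponentially many candidate covariates, whereas every regular prior fails criterion (b) already at $q=n$. Table 1 collects the conditions.

Table 1. *Conditions on the propensity score model*

| Model | Some regular prior is locally root-$n$ consistent: necessary and sufficient | Some regular prior is uniformly consistent, and $\hat\mu$ is locally root-$n$ consistent: sufficient |
|---|---|---|
| General | $d_n(\epsilon)=o(n)$ for all $\epsilon$ | $\log N_n(\epsilon)=o(n)$ for all $\epsilon$ |
| Single index | $\log q=o(\log n)$ | $q=o(n)$ |
| One of $q$ covariates | $q=o(n)$ | $\log q=o(n)$ |

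### 4·3. *Imputation*

Bayesian imputation draws each missing outcome $Y_i^*$ independently with success probability $m'(X_i)$, and reports $\mu_{\rm imp}=\tilde E\{RY+(1-R)Y^*\}$. By the *negative results* we mean Theorem 1(b), Theorem 2(b), Theorem 3(c), and the necessity statements in Theorem 3(a) and (b).

**Proposition 2.** *The negative results hold with $\mu_{\rm imp}$ in place of $\mu(m')$.*

## 5. Causal inference

Let $R$ now indicate a binary treatment, with the binary outcome observed in both arms. Assume no unmeasured confounding and $\delta\le\pi\le1-\delta$. Write $m$ and $m_c$ for the regressions under treatment and control, so that the average treatment effect is $\mu(m)-\mu(m_c)$. Consider a joint prior for $(m,m_c)$ that depends on neither $\pi$ nor the sample, updated by the outcomes in both arms. In (2), only the treated regression is perturbed.

**Proposition 3.** *If the marginal prior for $m$ is regular, then the negative results hold for the posterior of the average treatment effect.*

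No condition is placed on the prior for $m_c$ or on its dependence on $m$. Borrowing information across arms therefore does not remove the obstruction.

## Appendix

### *Technical details*

Write $v_0=m_0(1-m_0)$ and $\bar v(x)=E\{v_0(x)\}$, so that $\bar v\ge\sigma$ under (R1). Two facts are used repeatedly.

First, suppose that $m_0\sim\nu_n$, that $\pi$ is fixed or independent of $m_0$, and that the sample comes from $(\pi,m_0)$. Then (1) is the conditional law of $m_0$ given $\pi$ and the data. Hence
$$
(\pi,m',\text{data})\ \text{ and }\ (\pi,m_0,\text{data})\ \text{ have the same law.} \tag{A1}
$$
In particular, $m'$ is marginally independent of $\pi$.

Second, the density of $P_{\pi,u}$ with respect to $P_{\pi,0}$ is
$$
L=\prod_{i=1}^n\big[1+n^{-1/2}R_iu(X_i)\{Y_i-m_0(X_i)\}\big].
$$
Its second moment is at most $\exp(\|u\|^2/4)$. For every event $A$, therefore,
$$
P_{\pi,u}(A)\le\exp(\|u\|^2/8)\,P_{\pi,0}(A)^{1/2}. \tag{A2}
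$$

For a regular prior we also use a pilot estimator, which appears only in the proofs. Let $n_0=\lceil\{n\log(2|\mathcal M_n|)\}^{1/2}\rceil=o(n)$ and $n_1=n-n_0$. Add independent uniform variables $U_i$ to the data, and put $I_i=R_i1\{U_i\le\delta w(X_i)\}$. Let $\hat m$ minimize $\sum_{i\le n_0}I_i\{Y_i-g(X_i)\}^2$ over $g\in\mathcal M_n$, with ties broken in a fixed order.

**Lemma 1.** *Under sampling from $(\pi,m)$, the law of $\hat m$ does not depend on $\pi$. Uniformly in $m$,*
$$
E\|\hat m-m\|^2\le\min_{g\in\mathcal M_n}\|g-m\|^2+o(1).
$$

*Proof.* The variable $I_i$ is Bernoulli$(\delta)$ and independent of $(X_i,Y_i)$, which gives the first assertion. Each loss lies in $[0,1]$ and has mean $\delta\{\|g-m\|^2+\int m(1-m)\,dG\}$. By Hoeffding's maximal inequality, the expected largest deviation of an average loss from its mean is at most $\{\log(2|\mathcal M_n|)/(2n_0)\}^{1/2}=o(1)$. The second assertion follows. ∎

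All negative results come from the next lemma, which also applies along subsequences.

**Lemma 2.** *Let the prior be regular, and let $t=t_n\to0$ with $nt^2\to\infty$. Draw $\pi$ from a finitely supported distribution $\Lambda_n$ on $\mathcal P_n$, independently of $m_0\sim\nu_n$. Let $\phi=\phi_\pi$ satisfy $\|\phi\|=O(1)$ and $t\sup|\phi|\to0$, uniformly in $\pi$. Put $m_1=m_0+t\phi wv_0$. For $j=0,1$, let $P_j$ be the joint law when the sample comes from $(\pi,m_j)$. Assume that*

(i) *$(nt^2)^{-1}\log P_0(|\langle\phi,m'-m_0\rangle|>\epsilon t)\to-\infty$ for every $\epsilon>0$;*

(ii) *$\int\phi^2(\hat m-m_0)^2dG\to0$ in $P_1$-probability.*

*Then, for any functions $a=a_\pi$ with $|a|\le1$,*
$$
\langle a,m'-m_0\rangle=o_p(t)\quad\text{under }P_1. \tag{A3}
$$
*Suppose also that*

(iii) *$\liminf E\langle\phi w,\bar v\rangle>0$.*

*Then there is $c>0$ such that $\liminf P_1\{\mu(m')\le\mu(m_1)-ct\}>0$. Moreover, there are nonrandom $(\pi_n,m_n)$ under which $P\{\mu(m')\le\mu(m_n)-ct\}\to1$. Condition (ii) is automatic if $\phi$ is uniformly bounded.*

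*Proof.* Since $\sup|m_1-m_0|\to0$, Lemma 1 and (R2) give $\|\hat m-m_0\|=o_p(1)$ under $P_1$. This proves the last assertion. Applying (A2) with $u=n^{1/2}t\phi w$, averaging over $\pi$ and using (i), we obtain
$$
\langle\phi,m'-m_0\rangle=o_p(t)\quad\text{under }P_1. \tag{A4}
$$

Fix $0<\lambda\le1$. Put $f=\phi-\lambda a$ and $Z_i=R_if(X_i)w(X_i)\{Y_i-\hat m(X_i)\}$, and define
$$
W=\exp\{-n_1t\langle f,m'-\hat m\rangle\}\prod_{i>n_0}(1+tZ_i).
$$
The factors are positive for large $n$, because $t|Z_i|\to0$ uniformly. If $m'$ is replaced by $m_0$, the $P_0$-expectation of $W$ given $(\pi,m_0,\hat m)$ is $e^{-n_1x}(1+x)^{n_1}\le1$, where $x=t\langle f,m_0-\hat m\rangle$. Thus $E_0(W)\le1$ by (A1). With $L=dP_1/dP_0$, it follows that $E_1(W/L)\le1$. Markov's inequality gives
$$
\log W\le\log L+o_p(nt^2)\quad\text{under }P_1. \tag{A5}
$$

We evaluate both sides under $P_1$. Let $Q(h)=\int h^2wv_0\,dG$, and use $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$.

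Given $(\pi,m_0)$, the variable $R\phi w(Y-m_0)$ has mean $tQ(\phi)$ and second moment $Q(\phi)+o(1)$. Given $(\pi,m_0,\hat m)$, each $Z_i$ with $i>n_0$ has mean $\langle f,m_1-\hat m\rangle$ and second moment
$$
\int f^2w\{m_1(1-m_1)+(m_1-\hat m)^2\}\,dG=Q(f)+o_p(1),
$$
by (ii) and the convergence of $\hat m$.

In each sum of logarithms, the cubic remainders contribute $o(nt^2)$ to the conditional mean. The conditional standard deviation is $O(n^{1/2}t)=o(nt^2)$. Consequently,
$$
\begin{aligned}
\log L&=\tfrac12nt^2Q(\phi)+o_p(nt^2),\\
\log W&=n_1t\langle f,m_1-m'\rangle-\tfrac12nt^2Q(f)+o_p(nt^2).
\end{aligned}
$$
Since $n_1/n\to1$, inequality (A5) becomes
$$
\langle f,m_1-m'\rangle\le\tfrac12t\{Q(\phi)+Q(f)\}+o_p(t).
$$
By polarization, $\langle f,m_1-m_0\rangle=\tfrac12t\{Q(\phi)+Q(f)-\lambda^2Q(a)\}$. Subtracting this identity and using (A4) yields
$$
\langle a,m'-m_0\rangle\le\tfrac12\lambda tQ(a)+o_p(t)\le\lambda t/(8\delta)+o_p(t).
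$$
As $\lambda$ is arbitrary and $a$ may be replaced by $-a$, this proves (A3).

Finally, $\mu(m_1)-\mu(m_0)=t\beta$, where $\beta=\langle\phi w,v_0\rangle$ is bounded. By (iii), there is $c>0$ such that the event $\{\beta\ge2c\}$ has probability bounded away from zero. Conditionally on this event, (A3) with $a=1$ gives $\mu(m')\le\mu(m_1)-ct$ with probability tending to one. The event depends only on $(\pi,m_0)$, so some nonrandom value of this pair has the same property. ∎

*Proof of Theorem 1(b).* Pass to a subsequence on which $d_n(\epsilon)>c_0n$ for fixed $\epsilon,c_0>0$. Put $\eta=\epsilon^2\delta^2/2$ and $k=\lfloor c_0\eta n\rfloor$.

We first choose $\Lambda_n$. Let $\mathcal K$ be the set of self-adjoint operators $A$ on $L^2(G)$ with $0\le A\le I$ and $\operatorname{tr}A\le k$. It is convex and weakly compact in the space of Hilbert–Schmidt operators. We claim that some finitely supported $\Lambda_n$ satisfies
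$$
\min_{A\in\mathcal K}E\langle w,(I-A)w\rangle>\epsilon^2/2. \tag{A6}
$$
The expectation is affine in each of $A$ and $\Lambda_n$, and continuous in $A$ on a compact convex set. The minimum over $A$ and the supremum over $\Lambda_n$ can therefore be interchanged (Fan, 1953). If the claim failed, one $A\in\mathcal K$ would satisfy $\langle w,(I-A)w\rangle\le\epsilon^2/2$ for all $w\in\mathcal W_n$.

Let $P_A$ be the projection onto the eigenspaces of $A$ with eigenvalues above $\eta$. Its rank is at most $k/\eta\le c_0n$, and $I-P_A\le I-A+\eta I$. Hence $\|w-P_Aw\|^2\le\epsilon^2$ for all $w\in\mathcal W_n$. This contradicts $d_n(\epsilon)>c_0n$ and proves (A6).

Let $P$ project onto $k$ leading eigenfunctions of $E(w\otimes w)$ under $\Lambda_n$, and put $\phi^\circ=w-Pw$. Then $\|\phi^\circ\|\le1/\delta$. Since $E(w\otimes w)$ has trace at most $\delta^{-2}$,
$$
E\langle\phi^\circ,h\rangle^2\le\frac{\|h\|^2}{\delta^2(k+1)}\qquad\text{for every fixed }h. \tag{A7}
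$$
The coordinates of $w$ in the eigenbasis are orthogonal in $L^2(\Lambda_n)$. Thus $E\{\phi^\circ(x)w(x)\}=E\{\phi^\circ(x)^2\}$ for almost every $x$. By (R1) and (A6),
$$
E\langle\phi^\circ w,\bar v\rangle\ge\sigma\epsilon^2/2. \tag{A8}
$$

We next truncate $\phi^\circ$. Under $P_0$, Lemma 1 shows that $\Delta=\hat m-m_0$ is independent of $\pi$ and that $E_0\|\Delta\|^2\le\rho^2$ for some $\rho=\rho_n\to0$. We may assume that $\rho\ge1/n$. The set $B=\{x:E_0\Delta(x)^2>\rho\}$ has $G(B)\le\rho$. Put
$$
M=n^{1/2}\rho^{1/4},\qquad \phi=\phi^\circ1_{B^c}1\{|\phi^\circ|\le M\}.
$$
Then $\int|\phi-\phi^\circ|\,dG\le\rho^{1/2}/\delta+1/(\delta^2M)\to0$, so (A8) implies (iii). Independence gives $E_0\int\phi^2\Delta^2dG\le\rho/\delta^2$.

Apply (A7) to $\Delta1_{B^c}$, and Minkowski's inequality to the integral over $B^c\cap\{|\phi^\circ|>M\}$. This gives
$$
\{E_0\langle\phi,\Delta\rangle^2\}^{1/2}\le\frac{\rho}{\delta(k+1)^{1/2}}+\frac{\rho^{1/2}}{\delta^2M}=O(\rho^{1/4}n^{-1/2}).
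$$
By (A1), the same bound holds for $\langle\phi,\hat m-m'\rangle$. Hence $E_0\langle\phi,m'-m_0\rangle^2=O(\rho^{1/2}/n)$.

Given any $K_n\to\infty$, choose $\kappa_n\to\infty$ with $\kappa_n\le\delta^2K_n$ and $\kappa_n^2=o\{\log(1/\rho)\}$. Set $t=\kappa_nn^{-1/2}$. Then $t\sup|\phi|\le\kappa_n\rho^{1/4}\to0$. Chebyshev's inequality gives (i), and Markov's inequality with (A2) gives (ii).

The perturbation in Lemma 2 is (2) with $u=\kappa_n\phi w$. For large $n$, it satisfies $\|u\|\le K_n$ and $|u|\le n^{1/2}$. For some $\pi$ in the support of $\Lambda_n$, the error is therefore at least $c\kappa_nn^{-1/2}$ with $P_{\pi,u}$-probability bounded away from zero. Thus criterion (b) fails. Lemma 2 also supplies the nonrandom sequence. ∎

*Proof of Theorem 1(a).* Write $\psi(z)=\sin(2z)/2$, $v_b=m_b(1-m_b)$ and $m_0=m_b+\psi(\xi)v_b$. We have
$$
|\psi|\le1/2,\qquad |\psi'|\le1,\qquad |\psi'(z)-1|\le2|z|,\qquad E\|\xi\|^2=(D/n)^{1/2}\to0 .
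$$
Also $v_0\ge v_b/4$ and $|v_0-v_b|\le|m_0-m_b|\le|\xi|v_b$. The enlarged prior is therefore regular.

Fix a sequence $\pi\in\mathcal P_n$ and a real number $s$. Let $g$ be the projection of $w$ onto the span of the $e_j$, and compare
$$
m^{(1)}=m_0+sn^{-1/2}wv_0,\qquad m^{(2)}=m_b+\psi(\xi+sn^{-1/2}g)v_b.
$$
For a constant $C$ depending only on $s$ and $\delta$,
$$
|m^{(1)}-m^{(2)}|\le Cn^{-1/2}v_b\,(|g-w|+|\xi|+n^{-1/2}).
$$
Moreover, $m^{(2)}(1-m^{(2)})\ge v_b/4$. Bound the Kullback–Leibler divergence for each observation by its chi-squared divergence. The expected divergence between the two laws of the sample is then $O(\|g-w\|^2+E\|\xi\|^2+1/n)=o(1)$.

The Kullback–Leibler divergence between the laws of $\xi+sn^{-1/2}g$ and $\xi$ is $s^2\|g\|^2(D/n)^{1/2}/2=o(1)$. By Pinsker's inequality and the triangle inequality, the marginal laws of the data under $P_{\pi,sw}$ and $P_{\pi,0}$ are within total variation distance $o(1)$. Writing $L_s=dP_{\pi,sw}/dP_{\pi,0}$, we obtain
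$$
E(L_s\mid\text{data})\to1\quad\text{in }L^1(P_{\pi,0}). \tag{A9}
$$

Define
$$
\tilde\mu=\mu(\hat m)+n_1^{-1}\sum_{i>n_0}R_iw(X_i)\{Y_i-\hat m(X_i)\},\qquad \hat V=\int w\,\hat m(1-\hat m)\,dG.
$$
Under $P_{\pi,u}$ with $\|u\|$ bounded, Lemma 1 gives $\|\hat m-m\|=o_p(1)$. Conditionally on $m$ and $\hat m$, the variable $Rw(m-\hat m)$ has mean $\mu(m)-\mu(\hat m)$ and variance at most $\|\hat m-m\|^2/\delta$. Since $n_0=o(n)$, it follows that
$$
\tilde\mu=\mu(m)+\tilde E\{Rw(Y-m)\}+o_p(n^{-1/2}),\qquad \hat V=\int w\,m(1-m)\,dG+o_p(1). \tag{A10}
$$

Under $P_{\pi,0}$, put $S=n^{1/2}\{\tilde\mu-\mu(m_0)\}$. A Taylor expansion and (A10) give $\log L_s=sS-s^2\hat V/2+o_p(1)$. Both $L_s$ and $e^{sS}$ have bounded second moments, the latter by Hoeffding's lemma. Hence (A9) implies
$$
E(e^{sS}\mid\text{data})-\exp(s^2\hat V/2)\to0
$$
in probability for every $s$.

Every subsequence has a further subsequence along which this convergence holds almost surely for all rational $s$. Since $\hat V$ is bounded, the continuity theorem for moment generating functions shows that the posterior law of $S$ is within bounded Lipschitz distance $o_p(1)$ of $N(0,\hat V)$.

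This distance is a function of the data, so by (A2) it is also $o_p(1)$ under $P_{\pi,u}$ for bounded $\|u\|$. Together with (A10), this proves the normal approximation uniformly over $\pi$ and $\|u\|\le K$, for each fixed $K$. A diagonal argument gives some $K_n\to\infty$. Finally, $\tilde E\{Rw(Y-m)\}=O_p(n^{-1/2})$ uniformly over all $(\pi,m)$, and the normal variance is at most $1/(4\delta)$. Criterion (b) follows. ∎

*Proof of Theorem 2(a).* Under (5), a suitable $b=b_n$ exists by a diagonal argument. Since $nb^4\ge\log2$, we have $nb^2\to\infty$. Let $\mathcal G$ consist of the functions $\pm\delta\tilde w$, with $\tilde w$ in a minimal $b$-net of $\mathcal W_n$. Then $2\le|\mathcal G|\le e^{nb^4}$, and $|g|\le1$ for $g\in\mathcal G$.

Define the prior by
$$
\operatorname{logit}m=b(g_1+\cdots+g_J),
$$
where $P(J=j)\propto\exp(-jnb^2/2)$ for $j\ge0$ and the $g_j$ are independent and uniform on $\mathcal G$. The prior is regular because $m\equiv1/2$ with probability tending to one.

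Fix $g\in\mathcal G$, and consider a list $(g_1,\ldots,g_J)$ whose regression $m'$ satisfies $\tilde E\{Rg(Y-m')\}>b$. The second derivative of $\log(1+e^z)$ is at most $1/4$. Appending $g$ to the list therefore increases the loglikelihood by at least $7nb^2/8$. It multiplies the prior probability by $e^{-nb^2/2}/|\mathcal G|$. Appending is injective, so such lists have total posterior probability at most $\exp(nb^4-3nb^2/8)\to0$, for every sample.

Lists with $J>4/b^2$ have prior probability at most $e^{-2n}$. The normalizing constant in (1) is at least $2^{-n-1}$ for large $n$, so their posterior probability also tends to zero.

There are at most $2e^{4nb^2}$ remaining lists. By Hoeffding's inequality, outside an event of probability $4e^{-nb^2/2}$, all of them satisfy
$$
|\tilde E\{Rg(Y-m')\}-\langle\pi g,m-m'\rangle|\le3b .
$$
Apply these conclusions to $g=\pm\delta\tilde w$, where $\|\tilde w-w\|\le b$. With probability tending uniformly to one,
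$$
|\mu(m)-\mu(m')|\le|\langle\pi\tilde w,m-m'\rangle|+\|\tilde w-w\|\le4b/\delta+b\le5b/\delta.\qquad∎
$$

*Proof of Theorem 2(b).* Suppose that $\log N_n(\epsilon)/n\to\infty$ along a subsequence. We verify the conditions of Lemma 2 for any $t\to0$ with $t\ge n^{-1/4}$. This contradicts uniform consistency, which implies a uniform error $o_p(t)$ if $t$ decreases slowly enough.

Choose a finite subset of $\mathcal W_n$ whose points are more than $\epsilon$ apart and whose cardinality is $e^{H}$, with $H/n\to\infty$. Choose $\kappa\to\infty$ with $\kappa^3n=o(H)$, and put $s=t/\kappa$ and $p=\kappa nt^2$.

We prune this set by an energy argument of the kind used by Frieze & Kannan (1999). Start with the centre $g=1$. Suppose that, for some $h$ with $\|h\|\le1$, a fraction greater than $e^{-p}$ of the current set satisfies $\langle w-g,h\rangle>s$. Retain only those elements, and replace $g$ by $g+sh$ truncated to $[1,1/\delta]$. Repeat while such an $h$ exists.

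Each step reduces $\|w-g\|^2$ by at least $s^2$ for every retained $w$. The procedure thus stops within $(\delta s)^{-2}$ steps, leaving at least $\exp(H-\kappa^3n/\delta^2)\to\infty$ elements. Let $\Lambda_n$ be uniform on the corresponding propensity scores, and put $\phi=w-g$. Then $|\phi|\le1/\delta$, and
$$
\Lambda_n(|\langle\phi,h\rangle|>s)\le2e^{-p}\qquad\text{whenever }\|h\|\le1. \tag{A11}
$$

Under $P_0$, each of $m_0$ and $m'$ is independent of $\pi$ and has norm at most one. Thus (A11) gives (i), and boundedness gives (ii). At most one retained element has $\|\phi\|\le\epsilon/2$. Using (A11) once more,
$$
E\langle\phi w,\bar v\rangle=E\langle\phi^2,\bar v\rangle+E\langle\phi,g\bar v\rangle\ge\sigma\epsilon^2/4-o(1),
$$
which is (iii). ∎

*Proof of Proposition 1.* The argument of Lemma 1 gives $E\|\hat\pi-\pi\|^2=O(b_n^2)$. Hence $f=\pi/\hat\pi-1$ satisfies $E\|f\|^2=O(b_n^2)$. Given $m$ and the first two parts of the sample, $\hat\mu$ has variance $O(1/n)$ and bias $\langle f,m-\bar m\rangle$. This proves uniform consistency.

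Under $P_{\pi,0}$, the function $f$ is independent of $m_0$ and the second part. For fixed $f$, the quantity $\langle f,\bar m\rangle$ is the Bayes estimator of $\langle f,m_0\rangle$ from that part. Its mean squared error is at most that of the unbiased estimator $\tilde E(RwfY)$, which is $O(\|f\|^2/n)$. Thus $E\langle f,m_0-\bar m\rangle^2=O(b_n^2/n)$.

Take $K_n\to\infty$ with $K_n^2=o\{\log(1/b_n)\}$. By (A2), $\langle f,m_0-\bar m\rangle=o_p(n^{-1/2})$ uniformly over $\|u\|\le K_n$. Also $|\langle f,m-m_0\rangle|\le K_nn^{-1/2}\|f\|=o_p(n^{-1/2})$. ∎

*Proof of Theorem 3.* Polynomials are dense in $L^2\{N(0,1)\}$. Hence $d_n(\epsilon)\le(q+1)^k$ for some fixed $k=k(\epsilon)$. The Lipschitz condition gives $\log N_n(\epsilon)\le q\log(1+C/\epsilon)$. The sufficiency statements follow from Theorems 1 and 2.

For the converses, let $Z\sim N(0,1)$ and fix an integer $k\ge1$. The function $1/\Pi$ is bounded and nonconstant, so it is not a polynomial. By the Hahn–Banach theorem in $L^1\{N(0,1)\}$, there is a function $\varphi$ such that
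$$
|\varphi|\le1,\qquad E\{\varphi(Z)Z^j\}=0\quad(0\le j<k),\qquad \beta_0=E\{\varphi(Z)/\Pi(Z)\}>0 .
$$

Let $r\to0$ with $\log(1/r)=o(qr^2)$. Two independent uniform unit vectors have absolute inner product above $r$ with probability at most $2e^{-qr^2/2}$. There are therefore $N=\lfloor e^{qr^2/4}\rfloor$ unit vectors $\gamma_j$ with $|\gamma_i^{\mathrm T}\gamma_j|\le r$ for $i\ne j$. Let $\Lambda_n$ be uniform on the corresponding propensity scores, and put $\phi_j(x)=\varphi(\gamma_j^{\mathrm T}x)$.

Expansion in Hermite polynomials gives $|\langle\phi_i,\phi_j\rangle|\le r^k$ for $i\ne j$. Suppose that $\|h\|\le1$ and that $l$ indices satisfy $\langle\phi_j,h\rangle>(2r^k)^{1/2}$. Summing over these indices and using the Cauchy–Schwarz inequality gives $2l^2r^k\le l+l^2r^k$. Hence
$$
\Lambda_n\{|\langle\phi,h\rangle|>(2r^k)^{1/2}\}\le2r^{-k}/N. \tag{A12}
$$
The same argument applies with $k=1$ to $\delta(\varphi/\Pi-\beta_0)$, which has mean zero and norm at most one. It gives $E\langle\phi w,\bar v\rangle=\beta_0\int\bar v\,dG+o(1)$, and so (iii) holds. Condition (ii) holds by boundedness. By (A1) and (A12), condition (i) holds provided that
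$$
r^{k/2}=o(t),\qquad nt^2=o(qr^2). \tag{A13}
$$

For (c), fix $0<\eta<\min(\epsilon,\alpha/2)$. Take $t=(q/n)^{1/2+\eta}$, $r=(q/n)^{\eta/2}$ and $k>4+2/\eta$. Then $qr^2\ge nt^2\ge n^{\alpha-2\eta}$, and (A13) holds. Lemma 2 gives the result, since eventually $ct\ge(q/n)^{1/2+\epsilon}$.

For necessity in (b), suppose that $q/n$ is bounded away from zero along a subsequence. For any $t\to0$ with $t\ge n^{-1/4}$, take $r=t^{1/2}$ and $k=5$. Lemma 2 applies and contradicts uniform consistency, as in the proof of Theorem 2(b).

For necessity in (a), suppose that $q\ge n^\alpha$ along a subsequence. Take $r=n^{-\alpha/3}$ and $k\ge6/\alpha$, and retain $n^2$ of the functions $\phi_j$. Their Gram matrix has norm at most $1+n^2r^k\le2$. For any projection $P$ of rank at most $n$, some $j$ therefore has $\|P\phi_j\|^2\le2/n$. For the corresponding $w_j$,
$$
\|w_j-Pw_j\|\ge\langle w_j-Pw_j,\phi_j\rangle\ge\beta_0-\delta^{-1}(2/n)^{1/2}.
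$$
Thus (3) fails, and Theorem 1(b) applies. ∎

*Proof of Proposition 2.* Given the response indicators, the complete cases and $m'$, the covariates of nonrespondents are independent with law proportional to $(1-\pi)\,dG$. Hence, uniformly in $(\pi,m)$,
$$
\mu_{\rm imp}-\mu(m)=\langle1-\pi,m'-m\rangle+O_p(n^{-1/2}).
$$
Under $P_1$, (A3) with $a=1-\pi$ shows that this error equals $-t\langle\phi(w-1),v_0\rangle+o_p(t)$. In each of the three constructions, $E\langle\phi,\bar v\rangle\to0$. This follows from (A7) and the truncation bound in the first, from (A11) in the second, and from (A12) in the third. Condition (iii) therefore holds with $w-1$ in place of $w$, and the last step of Lemma 2 applies. ∎

*Proof of Proposition 3.* Identity (A1) holds for the pair of regressions. The likelihood ratio $L$ is unchanged, because only the treated arm is perturbed. The verifications of (i)–(iii) use only these facts, the treated-arm pilot and the marginal prior for $m$.

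In the proof of Lemma 2, take $a=1$ and add $\lambda(1-R_i)Y_i/\{1-\pi(X_i)\}$ to $Z_i$. In the definition of $W$, add $\lambda\mu(m_c')$ to $\langle f,m'-\hat m\rangle$. We still have $E_0(W)\le1$. The added term vanishes when $R_i=1$, so it increases the second moment of $Z_i$ by at most $\lambda^2/\delta$. The same calculation gives
$$
\{\mu(m')-\mu(m_c')\}-\{\mu(m_0)-\mu(m_c)\}\le\lambda t/\delta+o_p(t)
$$
for every fixed $0<\lambda\le1$. The true effect exceeds $\mu(m_0)-\mu(m_c)$ by $t\beta$, and the last step of Lemma 2 completes the proof. ∎
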